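# Fast selection of dense Gaussian graphical models needs more observations than variables, if lattice problems are hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The knock-one-out (KOO) method selects the nonzero partial correlations of a $p$-variate normal distribution quickly and without sparsity, but it needs a sample size $n>p$. We show that no polynomial-time method removes this requirement, on a class of models for which exhaustive search does. Our lower bounds assume the hardness of continuous learning with errors, which follows from the worst-case quantum hardness of standard lattice problems.

Fix $0<b\le1/30$. Consider the precision matrices whose diagonal lies in $[1,p^b]$ and whose entries are fractions with a common denominator at most $p^b$. Exhaustive search recovers them from $20bp$ observations. Yet if the nonzero partial correlations have size at least $\kappa\in[p^{-b/10},1/100]$, polynomial-time selection needs $n-p$ to be of order $\kappa^{-2}\log p$, the order attained by KOO. Moreover, if $n-p\to\infty$ and $n-p\le p^{b/5}$, the one-sided test based on the sample partial correlation is asymptotically maximin among polynomial-time tests. We also prove a gap between fast and slow methods when rationality is replaced by a mild bound on the degree.

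*AMS 2020 Subject Classification*: primary 62H22; secondary 68Q17, 62C20

*Key Words and Phrases*: Covariance selection, KOO method, Partial correlations, Statistical–computational gap, Continuous learning with errors.

*Abbreviated title*: A Computational Barrier in Covariance Selection

# 1. Introduction

Suppose that the rows of an $n\times p$ matrix $X$ are independent $\mathrm N_p(0,\Sigma)$ vectors. (An unknown mean costs one further observation.) Put $S=X'X/n$ and $\Theta=(\theta_{ij})=\Sigma^{-1}$, so that the partial correlations are $\rho_{ij}=-\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$. Covariance selection (Dempster, 1972) asks for the graph

$$J_*=\{(i,j)\mid \rho_{ij}\ne0,\ i<j\}.$$

Yamada, Sakurai and Fujikoshi [17] applied the KOO method of Nishii et al. (1988) to this problem. They proved consistency when $p/n$ tends to a limit in $(0,1)$ and the nonzero $\rho_{ij}$ stay away from zero. Their method needs one matrix inversion and allows any number of edges and any condition number. They left its extension to $p>n$ open.

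Some side information is needed for such an extension. For unrestricted $\Sigma$, Wasserman et al. (2013) showed that confidence intervals for $\rho_{ij}$ cannot be shorter than order $(n-p)^{-1/2}$. The usual side information is sparsity (see, e.g., Misra et al., 2020). We study two kinds that allow dense graphs. Throughout, $b\in(0,1/30]$ is fixed, $B=p^b$ and $p\to\infty$. Define the following classes of positive definite matrices.

- $\mathcal Q$: $1\le\theta_{jj}\le B$ for all $j$, and $\xi\Theta$ has integer entries for some unknown integer $1\le\xi\le B$.
- $\mathcal D$: $1\le\theta_{jj}\le B$ for all $j$, and every row of $\Theta$ has at least $p/B$ zeros.

The subclasses in which $|\rho_{ij}|\ge\kappa$ on $J_*$ are written $\mathcal Q_\kappa$ and $\mathcal D_\kappa$. All three simulation designs of [17] belong to $\mathcal Q_{1/2}$ once $B\ge2$.

We call a method *fast* if it runs in time polynomial in $p$. It may be randomized and non-uniform, and it may know $B$ and $\kappa$. Our lower bounds rest on the continuous learning with errors problem, $\mathrm{CLWE}(k,\beta)$. One receives independent pairs $(g,t)$ with $g\sim\mathrm N_k(0,I)$ and must decide between two cases.

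- *Structured case*: $t=g'u_*+e \bmod 1$, where $e\sim\mathrm N(0,\beta^2)$ and the common secret $u_*$ is uniform on the sphere of radius $\sqrt k$.
- *Uniform case*: $t$ is uniform on $[0,1)$ and independent of $g$.

The advantage of an algorithm is the absolute difference between its acceptance probabilities in the two cases. We assume:

H: For every fixed $a>0$, every polynomial-time algorithm has advantage $k^{-\omega(1)}$ in $\mathrm{CLWE}(k,k^{-a})$.

Bruna et al. (2021) gave a polynomial-time quantum reduction to this problem from the worst-case lattice problems GapSVP and SIVP with approximation factor $\widetilde O(k/\beta)$. Their parameter $\gamma$ equals $\sqrt{2\pi k}$ here and satisfies their condition $\gamma\ge2\sqrt k$.

Our results on selection are as follows. Only the third column uses H, and $\varepsilon>0$ is any constant.

| Class | A slow method succeeds if | All fast methods fail if | KOO succeeds if |
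|---|---|---|---|
| $\mathcal Q_\kappa$, $B^{-1/10}\le\kappa\le\frac1{100}$ | $n\ge20bp$ | $n\le p+\dfrac{\log p}{20\kappa^2}$ | $n\ge p+\dfrac{C_0\log p}{\kappa^2}$ |
| $\mathcal D_\kappa$, $B^{-1}\le\kappa\le\frac12$ | $n\ge p-\frac12p^{1-b}$ | $n\le p-p^\varepsilon$ | $n\ge p+\dfrac{C_0\log p}{\kappa^2}$ |

Since $b$ can be arbitrarily small, the ratio between the fast and slow sample sizes in the first row can be arbitrarily large. For testing one edge in $\mathcal Q$, with $n-p\to\infty$ and $n-p\le B^{1/5}$, we also find the exact limiting maximin power of fast tests.

The closest earlier lower bounds concern covariance matrices with a negative spike. Bandeira et al. (2020) gave evidence of hardness based on low-degree polynomials. Kelner et al. (2024) used the sparse version of that model to argue that fast learning of graphical models needs a sample size quadratic in the degree. Brennan and Bresler (2020) used inverse Wishart matrices to reduce a variant of planted clique to a negative spike model. Gupte et al. (2024) derived the hardness of certain sparse regression problems from lattice problems. To our knowledge, a worst-case assumption has not previously been shown to determine the sample size needed for fast covariance selection, or the limiting power of fast tests of conditional independence.

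Section 2 describes the methods and states the theorems. Section 3 discusses their scope. All proofs are in the Appendix.

# 2. Fast and slow selection methods

A method $\widehat J$ is *consistent on* a class if the infimum of $\Pr(\widehat J=J_*)$ over the class tends to 1. The letters $c$ and $C$ denote positive absolute constants.

## 2.1. The KOO method and two methods for $n<p$

Let $r_{ij}$ be the sample partial correlation. The KOO method with penalty $d$ selects $(i,j)$ if $-n\log(1-r_{ij}^2)>d$. We take $d=-n\log(1-\kappa^2/4)$, so that the rule is $|r_{ij}|>\kappa/2$.

The statistic $r_{ij}$ is distributed as the uncentered correlation of $n-p+2$ independent normal pairs with correlation $\rho_{ij}$ (see the proof of Theorem A1 in [17]). Bernstein's inequality for the three sample moments gives

$$\Pr(|r_{ij}-\rho_{ij}|\ge\kappa/2)\le6e^{-c(n-p)\kappa^2}\le p^{-3}\qquad\text{if } n-p\ge C_0\kappa^{-2}\log p, \tag{2.1}$$

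for an absolute constant $C_0$. Under this condition KOO is consistent on both $\mathcal Q_\kappa$ and $\mathcal D_\kappa$.

We next give two slow methods that work below $n=p$.

**Grid search.** Let $\mathcal V$ be the set of $v\in[-B,B]^p$ such that $\xi'v\in\mathbb Z^p$ for some integer $1\le\xi'\le B$. Estimate the $i$th column of $\Theta$ by minimizing over $\mathcal V$ the score matching criterion (Hyvärinen, 2005)

$$F_i(v)=\tfrac12v'Sv-v_i.$$

**Knock-$r$-out.** For $n\le p$, put $r=p-n+\lceil C_0\kappa^{-2}\log p\rceil$. The neighbors of $i$ are chosen in three steps.

1. For every set of $r$ variables not containing $i$, delete these variables and apply KOO to the rest. Record the selected neighborhood $N$ of $i$ and the signs $\sigma_j=-\operatorname{sgn}r_{ij}$, $j\in N$.
2. Retain $N$ if $|N|+1\le p-p/B$ and there is a vector $v$ supported on $N\cup\{i\}$ with $v_i\ge\kappa$, $\sigma_jv_j\ge\kappa$ for $j\in N$, and $v'Sv\le2B$.
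3. Let $\hat\sigma_N^2$ be the residual mean square of variable $i$ regressed on $N$. Among the retained sets whose $\hat\sigma_N^2$ is at most $1+\kappa^2/2$ times the smallest retained value, choose one of least cardinality.

This uses $p^{r+O(1)}$ regressions and convex quadratic programs.

**Theorem 2.1.** (i) *If $n\ge20bp$, grid search returns $\Theta$ exactly with probability tending to 1, uniformly on $\mathcal Q$.*

(ii) *If $B^{-1}\le\kappa\le1/2$ and $p-p/(2B)\le n\le p$, knock-$r$-out is consistent on $\mathcal D_\kappa$.*

## 2.2. Lower bounds for fast methods

Our main result shows that the requirement on $n-p$ in (2.1) has the best order available to a fast method.

**Theorem 2.2.** *Assume* H. *Let $B^{-1/10}\le\kappa\le1/100$ and $n\le p+(\log p)/(20\kappa^2)$. Then every fast method satisfies*

$$\lim_{p\to\infty}\ \inf_{\Theta\in\mathcal Q_\kappa}\Pr(\widehat J=J_*)=0.$$

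For a fixed $\kappa\le1/100$, fast selection on $\mathcal Q_\kappa$ therefore needs $n-p$ of order $\log p$, although $20bp$ observations determine the whole matrix.

For one edge we obtain the exact constant. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.3.** *Assume* H. *Let $n-p\to\infty$ with $n-p\le B^{1/5}$, and fix $\alpha\in(0,1)$ and $\mu>0$. If a fast test $\phi$ has asymptotic size at most $\alpha$ on $\{\Theta\in\mathcal Q:\rho_{12}=0\}$, then*

$$\limsup_{p\to\infty}\ \inf\left\{\mathrm E_\Theta\phi\ :\ \Theta\in\mathcal Q,\ \rho_{12}\ge\mu/\sqrt{n-p}\right\}\le\Phi(\mu-z_\alpha).$$

*The test that rejects when $\sqrt{n-p}\,r_{12}>z_\alpha$ attains the bound.*

By Theorem 2.1(i), a slow test has both error probabilities tending to zero in the same problem. On $\mathcal Q$, the loss of $p$ degrees of freedom is thus entirely a computational cost.

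The last theorem shows that a gap also occurs without any assumption of rationality.

**Theorem 2.4.** *Assume* H. *Let $\kappa\le1/2$, fix $\varepsilon>0$, and let $n\le p-p^\varepsilon$. Then every fast method satisfies*

$$\lim_{p\to\infty}\ \inf_{\Theta\in\mathcal D_\kappa}\Pr(\widehat J=J_*)=0.$$

The hard matrices in Theorem 2.4 have the form $I+vv'$ with $v\in\mathbb Z^p$. They are weighted versions of the dense design $I+\mathbf 1\mathbf 1'$ in [17].

# 3. Discussion and conclusions

Under H, there is no fast extension of KOO to $p>n$ that is consistent on $\mathcal Q_\kappa$, for $\kappa$ as in Theorem 2.2. The reason is given by Theorem A1 below. For suitable priors on $\mathcal Q$, a fast method cannot tell the data from a randomization of one small residual Wishart matrix.

On $\mathcal D_{1/2}$, knock-$r$-out costs $\exp\{O((p-n+\log p)\log p)\}$ regressions and quadratic programs. For $p-n=\lceil p^\varepsilon\rceil-1$ with $\varepsilon\le b/2$, the proof of Theorem 2.4 turns one call of a selection method into a CLWE distinguisher in dimension $p-n+1$. If CLWE needs exponential time, then a cost exponential in $p-n$ is unavoidable in this range.

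Our lower bounds do not cover sparse graphs. The hard models are dense, and their condition numbers grow polynomially in $p$. With bounded eigenvalues, dense functionals can be estimated when $p>n$ (Kong and Valiant, 2018; Lu, 2026). With exponentially small noise, lattice reduction can exploit rational regression coefficients (Gamarnik and Zadik, 2018). We have not optimized the exponents $1/30$, $1/10$ and $1/5$. Whether the barrier persists for bounded $B$ remains open.

# A Proofs of Theorems 2.1–2.4

All statements are for sufficiently large $p$. A probability is *negligible* if it is $p^{-\omega(1)}$. As in Bruna et al. (2021), we describe the reductions in real arithmetic. A fast method reads only polynomially many digits, and these can be computed in polynomial time except with negligible probability.

## A1. Preliminary results

We use four known facts.

**(P1)** If $\widetilde W\sim\mathrm W_{\tilde p}(\tilde n,\widetilde\Theta^{-1})$ with $\tilde n\ge\tilde p$, and $L$ is $p\times\tilde p$ of rank $p$, then

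$$(L\widetilde W^{-1}L')^{-1}\sim\mathrm W_p\big(\tilde n-\tilde p+p,\ (L\widetilde\Theta L')^{-1}\big)$$

(Muirhead, 1982, Theorem 3.2.11).

**(P2)** If $\Theta\succeq I$, samples of size $n\ge4$ with precision matrices $\Theta$ and $\Theta_1$ are within total variation distance $\sqrt n\,\|\Theta-\Theta_1\|_F$. This follows from Pinsker's inequality.

**(P3)** For $0<x<1$, $\Pr(\chi_\nu^2\le\nu x)\le(ex)^{\nu/2}$.

**(P4)** For $j\le N/2$, the $j$th smallest singular value of an $N\times N$ standard normal matrix exceeds $Cj/\sqrt N$ with probability at most $Ce^{-cj^2}$ (Szarek, 1991).

The next lemma is a version of the rejection sampling of Bruna et al. (2021).

**Lemma A1.** *Let $p^{-9}\le\beta\le p^{-8}$, and let $u\in\mathbb R^s$ with $\|u\|\ge1$. Draw independent pairs $(z,e)$ from $\mathrm N_s(0,I)\times\mathrm N(0,\beta^2)$. Accept a pair if $z'u+e$ is within $\beta$ of an integer. Let $z_l$ be the $l$th accepted vector and $v_l$ the corresponding integer.*

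(a) *The pairs $(z_l,v_l)$ are i.i.d. The component of $z_l$ orthogonal to $u$ is standard normal and independent of $(z_l'u,v_l)$.*

(b) *For $j=0,1$, we have $c/\|u\|\le\Pr(v_l=j)\le C/\|u\|$.*

(c) *Except with negligible probability, uniformly in $u$, the first $p^{11}$ draws contain $p+1$ accepted pairs, and these satisfy*

$$|z_l'u-v_l|\le2\beta\log p,\qquad |v_l|\le2\|u\|\log p.$$

**Proof.** Acceptance depends only on $z'u+e$, which gives (a). This variable is normal with variance $\|u\|^2+\beta^2\ge1$. By Poisson summation, its density modulo 1 lies in $[0.99,1.01]$. The acceptance probability therefore lies in $[1.9\beta,2.1\beta]$, and (b) follows by integrating the normal density over $[j-\beta,j+\beta]$.

The number of acceptances is binomial with mean at least $p^2$. Except with negligible probability, all $p^{11}$ draws satisfy $|e|\le\beta\log p$ and $|z'u|\le\|u\|\log p$. This gives (c). □

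We now state the reduction behind Theorems 2.2 and 2.3. Put $k=\lceil B^{1/4}\rceil$. The following objects may depend on $p$:

- integers $n\ge p$ and $h\ge1$ with $\nu:=n-p+h\le k$;
- an integer $\xi\in[k^2\log p,\,B]$;
- a $p\times p$ diagonal matrix $D$ with entries in $\{0,1\}$, and a $p\times h$ integer matrix $A$ with entries in $[-p,p]$, such that $D+AA'\succeq I$;
- a vector $q\in\mathbb Z^h$ with $\|q\|^2\le2\xi$.

For $v\in\mathbb Z^p$, define

$$\Theta(q,v)=D+AA'+\xi^{-1}(Aq+Dv)(Aq+Dv)',\qquad \Psi_q=I_h+\xi^{-1}qq'.$$

Let $\mathcal G=\{v:\max_l|v_l|\le\sqrt\xi\log^2p\}$.

**Theorem A1.** *There are priors $\pi_q$ on $\mathbb Z^p$, and a Markov kernel $K$ not depending on $q$, with the following properties.*

(i) *$\pi_q(\mathcal G)\to1$, and $\pi_q(\mathcal G\cap\{v_l=v_{l'}=0\})\ge p^{-1/10}$ for all $l\ne l'$.*

(ii) *Under* H, *every fast test $\phi$ satisfies*

$$\left|\int\mathrm E_{\Theta(q,v)}\phi\;d\pi_q(v)-\mathrm E\,\phi(K(R_q))\right|\le p^{-1},\qquad R_q\sim\mathrm W_h(\nu,\Psi_q^{-1}).$$

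**Proof.** We start from a much larger model with a real-valued spike, for which the residual Wishart matrix is exactly sufficient. We then compress it along directions in which the spike has nearly integer coordinates. CLWE samples supply such directions.

*Step 1: the large model.* Put $s=p^7$, $\tilde p=h+s$, $\tilde n=s+\nu$ and $\zeta=\xi+\|q\|^2$. Thus $\tilde n-\tilde p=n-p$.

Let $y\in\mathbb R^s$ have density proportional to $(\zeta+\|y\|^2)^{-\tilde n/2}$, and put $u=y/\sqrt s$. This is a multivariate $t$ distribution, so

$$\|u\|^2\overset{d}{=}\zeta\,\frac{\chi_s^2/s}{\chi_\nu^2} \tag{A.1}$$

with independent chi-square variables. Given $y$, let $\widetilde W\sim\mathrm W_{\tilde p}(\tilde n,\widetilde\Theta^{-1})$, where

$$\widetilde\Theta=I+\xi^{-1}\binom qy\binom qy'.$$

Partition $\widetilde W$ into blocks of sizes $h$ and $s$. Put

$$R=\widetilde W_{11}-\widetilde W_{12}\widetilde W_{22}^{-1}\widetilde W_{21},\qquad \hat y=-\widetilde W_{22}^{-1}\widetilde W_{21}q.$$

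Since $\det\widetilde\Theta=(\zeta+\|y\|^2)/\xi$, the prior cancels the determinant in the likelihood. The joint density of $(y,\widetilde W)$ is therefore proportional to the $\mathrm W_{\tilde p}(\tilde n,I)$ density times

$$\exp\left\{-\frac{q'Rq}{2\xi}-\frac{(y-\hat y)'\widetilde W_{22}(y-\hat y)}{2\xi}\right\}.$$

It follows that

$$u\mid\widetilde W\sim\mathrm N_s(\hat y/\sqrt s,\ \Gamma),\qquad \Gamma=(\xi/s)\widetilde W_{22}^{-1}. \tag{A.2}$$

Integrating out $y$ leaves the factor $\exp\{-q'Rq/(2\xi)\}(\det\widetilde W_{22})^{-1/2}$. Under $\mathrm W_{\tilde p}(\tilde n,I)$, the matrix $R$ is $\mathrm W_h(\nu,I)$ and is independent of $(\widetilde W_{21},\widetilde W_{22})$. Hence, in the marginal law of $\widetilde W$:

- $R\sim\mathrm W_h(\nu,\Psi_q^{-1})$, independently of $(\widetilde W_{21},\widetilde W_{22})$;
- $\widetilde W_{22}\sim\mathrm W_s(\tilde n-1,I)$;
- given $\widetilde W_{22}$, the columns of $\widetilde W_{21}$ are independent $\mathrm N_s(0,\widetilde W_{22})$.

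In particular, only the law of $R$ depends on $q$.

*Step 2: compression.* For a $p\times s$ matrix $Z$ of rank $p$, put $L=(A,\ s^{-1/2}DZ)$. It has rank $p$ because $D+AA'\succeq I$. Define

$$X(\widetilde W,Z)=O\,(L\widetilde W^{-1}L')^{-1/2},$$

where $O$ is an independent uniformly distributed $n\times p$ matrix with orthonormal columns.

The kernel $K$ is defined as follows. It completes $R$ to $\widetilde W$ as in Step 1, draws an independent standard normal $Z$, and returns $X(\widetilde W,Z)$. It does not involve $q$.

Put $\beta=k^{-32/b}$, which lies in $[p^{-9},p^{-8}]$. In the *ideal experiment*, draw $(u,\widetilde W)$ as in Step 1. Given $u$, and independently of $\widetilde W$, draw $(z_l,v_l)_{l\le p}$ by the rejection rule of Lemma A1. Let $Z$ have rows $z_l'$, and let $\pi_q$ be the law of $v$.

By (A.1), the event $\|u\|<1$ is negligible, $\Pr(\|u\|^2>\zeta\log p)\to0$, and $\Pr(\|u\|>p^3)=O(p^{-2})$. Suppose that $1\le\|u\|^2\le\zeta\log p$. Then Lemma A1 gives $v\in\mathcal G$ except with negligible probability. It also gives $\Pr(v_l=v_{l'}=0\mid u)\ge c/(B\log p)$. This proves (i).

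By (P1), given $(u,Z,v)$, the rows of $X(\widetilde W,Z)$ are independent normal vectors with precision matrix

$$L\widetilde\Theta L'=AA'+s^{-1}DZZ'D+\xi^{-1}(Aq+DZu)(Aq+DZu)'.$$

We compare this with $\Theta(q,v)$. A union bound over all pairs among the first $p^{11}$ draws gives

$$\|s^{-1}ZZ'-I\|_F\le p\,s^{-1/2}\log p=p^{-5/2}\log p,$$

except with negligible probability. Outside an event of probability $O(p^{-2})$, we also have $\|Zu-v\|\le p^{-7}$ and $\|Aq+Dv\|\le p^4$. On these events,

$$\|L\widetilde\Theta L'-\Theta(q,v)\|_F\le2p^{-5/2}\log p.$$

By (P2), the output of the ideal experiment is within total variation distance $O(p^{-2}\log p)$ of the mixture in (ii).

*Step 3: hiding the CLWE secret in $u$.* We construct a polynomial-time algorithm that takes $\mathrm{CLWE}(k,\beta)$ pairs as input. It first draws $\widetilde W$ from its marginal law. Let $E$ be the span of the eigenvectors for the $2k$ smallest eigenvalues of $\widetilde W_{22}$, and let $P_E$ be the projection onto $E$.

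We may write $\widetilde W_{22}=G'G$, where $G$ is a square standard normal matrix of order $s+\nu-1$ with $\nu-1$ columns removed. By interlacing and (P4) with $j=3k$, the $2k$ smallest eigenvalues are at most $Ck^2/s$, except with negligible probability. Since $\xi\ge k^2\log p$, this implies $\Gamma\succeq P_E$. The algorithm aborts if $\Gamma\not\succeq P_E$.

Given $\widetilde W$, it draws independently

$$u_0\sim\mathrm N_s(\hat y/\sqrt s,\ \Gamma-P_E),\qquad \varrho\sim\chi_{2k}^2,$$

and a uniformly distributed orthonormal frame $(F,f_0)$ of $k+1$ vectors in $E$. It aborts if $\varrho<k$, which is a negligible event. Put

$$\bar u=u_0+\sqrt{\varrho-k}\,f_0,\qquad u=\bar u+Fu_*.$$

The algorithm knows $\bar u$ but not $u$. Because $\|u_*\|^2=k$, the vector $u-u_0$ is uniform on the sphere of radius $\sqrt\varrho$ in $E$. Apart from the aborts, it is thus $\mathrm N_s(0,P_E)$ and independent of $u_0$. By (A.2), the pair $(u,\widetilde W)$ then has the law of Step 1.

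*Step 4: transforming the input.* For each input pair $(g,t)$, the algorithm draws $\tilde g\sim\mathrm N_s(0,I)$ and forms

$$z=Fg+(I-FF')\tilde g,\qquad \tilde t=t+z'\bar u \bmod 1.$$

It accepts $z$ if $\tilde t$ is within $\beta$ of an integer. It aborts if $p^{11}$ pairs give fewer than $p$ acceptances. Otherwise it forms $Z$ from the first $p$ accepted vectors and returns $\phi(X(\widetilde W,Z))$.

In the structured case, $\tilde t=z'u+e \bmod 1$. Given $u_*$ and all variables of Step 3, the pairs $(z,e)$ are independent $\mathrm N_s(0,I)\times\mathrm N(0,\beta^2)$. The conditional law of $Z$ therefore depends only on $u$. Up to a negligible event, the algorithm reproduces the ideal experiment.

In the uniform case, $\tilde t$ is independent of $z$ and of Step 3. Then $Z$ is standard normal and independent of $\widetilde W$. Up to a negligible event, the algorithm returns $\phi(K(R_q))$.

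Since $p\le k^{4/b}$, the running time is polynomial in $k$. By H, the two acceptance probabilities differ negligibly. Together with Step 2, this proves (ii). □

## A2. Proof of Theorem 2.1

### A2.1. Proof of (i)

A Cholesky decomposition gives

$$z'\Sigma z=\sum_jd_j\{z_j-\mu_j(z_{j+1},\ldots,z_p)\}^2.$$

Here $d_j$ is the variance of the $j$th variable given the preceding ones, so $d_j\ge1/\theta_{jj}\ge1/B$. Poisson summation shows that $\sum_{j\in\mathbb Z}e^{-t(j-\mu)^2}$ is largest at $\mu=0$. Summing successively over $z_1,\ldots,z_p$, we obtain

$$\sum_{z\in\mathbb Z^p\setminus\{0\}}e^{-3B(\log p)z'\Sigma z}\le\Big(\sum_{j\in\mathbb Z}p^{-3j^2}\Big)^p-1\le4p^{-2}. \tag{A.3}$$

Let $\theta_i$ be the $i$th column of $\Theta$; it belongs to $\mathcal V$. For $v\in\mathcal V\setminus\{\theta_i\}$, put $\delta=v-\theta_i$ and $V=\delta'\Sigma\delta$. Call $v$ *bad* if

$$F_i(v)-F_i(\theta_i)=\tfrac12\delta'S\delta+(\delta'S\theta_i-\delta_i)\le0.$$

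First suppose that $V\le\sqrt p$. A bad $v$ satisfies $\delta'S\delta\le V/2$ or $|\delta'S\theta_i-\delta_i|\ge V/4$. The variable $\delta'S\theta_i$ has mean $\delta_i$ and is an average of products of normal variables with variances $V$ and $\theta_{ii}\le B$. By Bernstein's inequality,

$$\Pr(v\text{ is bad})\le3e^{-cn\min(V/B,\,1)}\le3e^{-cnV/\sqrt p}\le3e^{-3B^5V\log p}.$$

If $v$ has denominator $\xi'$, then $z=\xi\xi'\delta$ is a nonzero integer vector with $z'\Sigma z\le B^4V$. By (A.3), the sum of these probabilities over $v$, $\xi'$ and $i$ is at most $12B/p\to0$.

Next suppose that $V>\sqrt p$. With probability tending to 1, $\theta_i'S\theta_i\le2\theta_{ii}$ for all $i$. On this event $F_i(\theta_i)\le0$. A bad $v$ then has $v'Sv\le2B$, and hence $\delta'S\delta\le8B$. By (P3), the last inequality has probability at most

$$(8eB/\sqrt p)^{n/2}\le p^{-n/5}\le B^{-4p}.$$

Since $|\mathcal V|\le B(2B^2+1)^p\le B^{3p}$, a union bound over $v$ and $i$ completes the proof. □

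### A2.2. Proof of (ii)

Put $\Delta=\lceil p/B\rceil$, and let $N_i$ be the true neighborhood of $i$. Then $r\le\Delta$ and $n-(p-\Delta)\ge\Delta/2$.

*The true neighborhood is retained.* Fix $r$ non-neighbors of $i$. Deleting them leaves the remaining entries of row $i$ of the precision matrix unchanged, and it cannot increase the other diagonal entries. The partial correlations in row $i$ therefore keep their zeros and signs, and their sizes do not decrease. By (2.1), with probability tending to 1, Step 1 lists every $N_i$ with the correct signs. The vector $v=\theta_i$ then passes Step 2, because $\theta_i'S\theta_i\le2B$ for all $i$ with probability tending to 1.

*The retained sets lie in a short deterministic list.* For an $n\times d$ standard normal matrix with $d\le n$, Rudelson and Vershynin (2009, Theorem 1.1) proved that

$$\Pr\{s_{\min}\le x(\sqrt n-\sqrt{d-1})\}\le(Cx)^{n-d+1}+e^{-cn}.$$

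Take $d=p-\Delta$ and $Cx=(2eB)^{-2}$. Apply the bound, after whitening, to each of the at most $(eB)^\Delta$ sets of $d$ variables. Note that $\Delta\log(eB)=o(n)$ and $\sqrt n-\sqrt{d-1}\ge\Delta/(4\sqrt n)$. With probability tending to 1, every $v$ with at least $\Delta$ zeros then satisfies $v'Sv\ge cB^{-6}v'\Sigma v$. So every vector that passes Step 2 satisfies

$$v'\Sigma v\le CB^7,\qquad |v_j|\ge\kappa\ \text{ whenever }v_j\ne0. \tag{A.4}$$

We count the supports of such vectors by the perceptron covering argument (cf. Zhang, 2002). Start from $w=0$. While some $j$ has $|v_j-w_j|\ge\kappa/2$, add $\operatorname{sgn}(v_j-w_j)\,\kappa\theta_j/(2B)$ to $w$. Since $\Sigma\theta_j$ is the $j$th unit vector, each step decreases $(v-w)'\Sigma(v-w)$ by at least

$$\frac{\kappa^2}{2B}-\frac{\kappa^2}{4B}=\frac{\kappa^2}{4B}.$$

The process therefore stops within $CB^{10}$ steps. At that point the support of $v$ is $\{j:|w_j|>\kappa/2\}$. Thus (A.4) allows at most $(2p+1)^{CB^{10}}$ supports, and this list depends only on $\Theta$.

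*The final choice is correct.* Let $\sigma_N^2$ be the variance of variable $i$ given the variables in $N$. For $|N|<p-\Delta$, the ratio $\hat\sigma_N^2/\sigma_N^2$ is a normalized chi-square variable with at least $\Delta/2$ degrees of freedom. We have $\kappa^4\Delta\ge pB^{-5}\gg B^{10}\log p$. With probability tending to 1, the ratio therefore lies within $1\pm\kappa^2/10$ for all $i$ and all such listed sets.

If $N\supseteq N_i$, then $\sigma_N^2=1/\theta_{ii}$. If $N$ omits a neighbor $j$, then

$$\sigma_N^2\ge\frac1{\theta_{ii}(1-\rho_{ij}^2)}\ge\frac{1+\kappa^2}{\theta_{ii}}.$$

The threshold in Step 3 thus admits exactly the retained supersets of $N_i$, and the smallest of these is $N_i$. □

## A3. Proof of Theorem 2.2

A method can ignore observations, so we take $n=p+\lfloor(\log p)/(20\kappa^2)\rfloor$. We construct models whose graph is complete except for one edge.

### A3.1. The models

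Put

$$m=\lfloor1/(2\kappa)\rfloor\ge50,\qquad f=\lceil3\sqrt{\log p}\rceil,\qquad h=f^2+1,\qquad M=\lceil\log^2p\rceil.$$

Choose $\epsilon_1,\ldots,\epsilon_{\lceil p/2\rceil}\in\{\pm1\}^{f^2}$ such that $\omega_{ij}=\epsilon_i'\epsilon_j/f^2$ satisfies $|\omega_{ij}|\le1/2$ for $i\ne j$. A greedy choice works, since by Hoeffding's inequality each chosen vector excludes a fraction at most $2p^{-9/8}$ of the cube.

Let $D=I$. Let rows $2i-1$ and $2i$ of $A$ be

$$a_{i,\sigma}'=M\big((m+1)f,\ \sigma m\,\epsilon_i'\big),\qquad \sigma=1,-1,$$

with the last row omitted if $p$ is odd. Let $\ell$ be the least positive integer such that

$$\xi:=(2m+1)m^2f^2\ell^2\ge k^2\log p.$$

For $\tau\le T:=\lfloor p/2\rfloor$, put $q_\tau=(2m+1)\ell\,(0,\epsilon_\tau')'$. Then

$$\eta:=\|q_\tau\|^2/\xi=(2m+1)/m^2,\qquad \eta^2\le17\kappa^2.$$

The bound $\kappa\ge B^{-1/10}$ gives $\xi\le B$ and $\nu\le k$, so Theorem A1 applies. Direct calculation gives

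$$a_{i,\sigma}'\Psi_{q_\tau}a_{j,\sigma'}=M^2f^2\left[(m+1)^2+\sigma\sigma'\{m^2\omega_{ij}+(2m+1)\omega_{i\tau}\omega_{j\tau}\}\right]. \tag{A.5}$$

The bracket has the following values:

- at most $2(m+1)^2$ for a row with itself;
- at least $(m+1)^2/2$ when $i\ne j$;
- $(2m+1)(1-\omega_{i\tau}^2)$ when $i=j$ and $\sigma\ne\sigma'$.

After normalization to unit diagonal, the entry $(2\tau-1,2\tau)$ of $A\Psi_{q_\tau}A'$ is therefore zero. Every other off-diagonal pair has value at least $3(2m+1)/\{8(m+1)^2\}\ge0.7/m$.

Write $a_l'$ for row $l$ of $A$ and $e_l$ for the $l$th unit vector. The matrices $\Theta(q_\tau,v)$ and $A\Psi_{q_\tau}A'$ are the Gram matrices of

$$x_l=\big(a_l,\ (a_l'q_\tau+v_l)/\sqrt\xi,\ e_l\big)\quad\text{and}\quad x_l^0=\big(a_l,\ a_l'q_\tau/\sqrt\xi,\ 0\big),$$

respectively. For $v\in\mathcal G$, we have $\|x_l-x_l^0\|\le2\log^2p$ and $\|x_l^0\|\ge Mfm$. The normalized entries thus differ by at most $8/(fm)=o(1/m)$. The diagonal of $\Theta(q_\tau,v)$ lies between $1$ and $C\kappa^{-2}\log^5p\le B$.

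If also $v_{2\tau-1}=v_{2\tau}=0$, the entry $(2\tau-1,2\tau)$ is exactly zero by (A.5). All other partial correlations have size at least $1/(2m)\ge\kappa$. For such $v$, the matrix $\Theta(q_\tau,v)$ belongs to $\mathcal Q_\kappa$, and its graph $J_\tau$ lacks only the edge $(2\tau-1,2\tau)$.

### A3.2. The probability of correct selection

Let $P_*$ be the infimum in the theorem, and let $\phi_\tau$ be the indicator of $\widehat J=J_\tau$. Apply Theorem A1, taking for each $p$ the $\tau$ with the largest discrepancy in (ii). For all $\tau$, we obtain

$$p^{-1/10}P_*\le\mathrm E\,\phi_\tau(K(R_{q_\tau}))+p^{-1}. \tag{A.6}$$

Let $\Lambda_\tau$ be the likelihood ratio of $\mathrm W_h(\nu,\Psi_{q_\tau}^{-1})$ to $\mathrm W_h(\nu,I)$, and let $\mathrm E_0$ denote expectation under the latter. Since $h\le10\log p$ and $\kappa\le1/100$, we have $\nu\eta^2\le\log p$. Hence

$$\mathrm E_0\Lambda_\tau^2=\left(\frac{1+\eta}{\sqrt{1+2\eta}}\right)^{\nu}\le e^{\nu\eta^2/2}\le\sqrt p.$$

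The kernel $K$ does not depend on $\tau$, and $\sum_\tau\phi_\tau\le1$. Therefore

$$\frac1T\sum_\tau\mathrm E\,\phi_\tau(K(R_{q_\tau}))\le\frac1T\,\mathrm E_0\max_\tau\Lambda_\tau\le\frac1T\Big(\sum_\tau\mathrm E_0\Lambda_\tau^2\Big)^{1/2}\le2p^{-1/4}.$$

Averaging (A.6) over $\tau$ gives $P_*\le3p^{-3/20}\to0$. □

## A4. Proof of Theorem 2.3

Apply Theorem A1 with

$$h=2,\qquad A=(I_2,0)',\qquad D=\operatorname{diag}(0,0,1,\ldots,1),\qquad \xi=\ell^2,\quad \ell=\lceil k\log p\rceil.$$

Take $q_0=(0,\ell)'$ and $q_1=(-a,\ell)'$ for an integer $0<a\le\ell$, and put $x=a/\ell$. For $v\in\mathcal G$, both matrices $\Theta(q_i,v)$ belong to $\mathcal Q$. Their leading $2\times2$ blocks are

$$\Psi_{q_0}=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad \Psi_{q_1}=\begin{pmatrix}1+x^2&-x\\-x&2\end{pmatrix}.$$

So $\rho_{12}$ equals $0$ in the first case and $x/\sqrt{2(1+x^2)}$ in the second. Choose the least $a$ for which the second value is at least $\mu/\sqrt{n-p}$. Since $\nu\to\infty$ and $\ell/\sqrt\nu\to\infty$, we have $\nu x^2\to2\mu^2$.

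The log likelihood ratio of $R_{q_1}$ to $R_{q_0}$ is

$$\frac\nu2\log(1+x^2/2)-\frac{x^2}2R_{11}+xR_{12}.$$

It converges in law to $\mathrm N(-\mu^2/2,\mu^2)$ under $q_0$ and to $\mathrm N(\mu^2/2,\mu^2)$ under $q_1$.

By Theorem A1, the test $\phi\circ K$ has size at most $\alpha+o(1)$ under $q_0$. By the Neyman–Pearson lemma, its power under $q_1$ is at most $\Phi(\mu-z_\alpha)+o(1)$. Theorem A1 transfers this bound to the $\pi_{q_1}$-average power of $\phi$. Since $\pi_{q_1}(\mathcal G)\to1$, the inequality of the theorem follows.

For attainment, we use the classical representation

$$\frac{r_{12}}{\sqrt{1-r_{12}^2}}\overset d=\frac{Z_0+\rho_{12}(1-\rho_{12}^2)^{-1/2}\sqrt{\chi_\nu^2}}{\sqrt{\chi_{\nu-1}^2}},$$

where $Z_0\sim\mathrm N(0,1)$ and the three variables are independent. The power of the stated test is increasing in $\rho_{12}$. It tends to $\alpha$ at $\rho_{12}=0$ and to $\Phi(\mu-z_\alpha)$ at $\rho_{12}=\mu/\sqrt{n-p}$. □

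## A5. Proof of Theorem 2.4

We may assume $\varepsilon\le b/2$. In this proof put $k=\lceil p^\varepsilon\rceil$, $\beta=k^{-8/\varepsilon}$ and $n=p+1-k$. Let $P_*$ be the infimum in the theorem. We use the known links between a vector planted in a subspace, negative spikes (Bandeira et al., 2020) and CLWE (Zadik et al., 2022).

*The distinguisher.* Among $p^{11}$ pairs from $\mathrm{CLWE}(k,\beta)$, accept those with $t$ within $\beta$ of an integer. Let the first $p+1$ accepted vectors be the rows of a $(p+1)\times k$ matrix $Z$, and abort if there are too few.

Let the $n$ columns of $Q$ be a uniformly distributed orthonormal basis of the orthogonal complement of the column space of $Z$. Draw $W\sim\mathrm W_n(p,I)$ independently. Delete the last column of $W^{1/2}Q'$ and apply the selection method to the result.

If the selected graph has at least $2k$ isolated vertices, let $U$ consist of the first $2k$ of them. Answer "structured" if the submatrix $Z_U$ with these rows has smallest singular value at most $p^{-3}$. In all other cases answer "uniform".

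*The uniform case.* Here $Z$ is standard normal. If $s_{\min}(Z_U)\le p^{-3}$, some column of $Z_U$ is within $\sqrt k\,p^{-3}$ of the span of the others. For fixed $U$ and a fixed column, the squared distance is $\chi_{k+1}^2$. By (P3) and a union bound, the answer is "structured" with probability at most

$$p^{2k}\,k\,(ep^{-6})^{(k+1)/2}\le p^{-k/2}.$$

*The structured case.* Put $w=Zu_*$, and let $v_1,\ldots,v_{p+1}$ be the integers of Lemma A1. Condition on $u_*$, $w$ and these integers. By Lemma A1(a), the column space of $Z$ is spanned by $w$ and $k-1$ independent standard normal vectors. So $Q$ is a uniformly distributed $n$-frame in the $p$-dimensional space $w^\perp$.

By the polar decomposition of a normal matrix, the rows of $W^{1/2}Q'$ are independent $\mathrm N_{p+1}(0,I-ww'/\|w\|^2)$. After the last column is deleted, their precision matrix is

$$I+\bar w\bar w'/w_{p+1}^2,\qquad \bar w=(w_1,\ldots,w_p)'.$$

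Write $v=(v_1,\ldots,v_p)'$. By Lemma A1 and binomial concentration, the following hold together with probability at least $c/\sqrt k$:

- $v_{p+1}=1$;
- the number of zeros of $v$ is between $p/B$ and $p/2$;
- the bounds of Lemma A1(c) hold.

On this event, $\Theta=I+vv'$ has diagonal at most $1+4k\log^2p\le B$, and each row has at least $p/B$ zeros. Its nonzero partial correlations have size

$$\frac{|v_iv_j|}{\sqrt{(1+v_i^2)(1+v_j^2)}}\ge\frac12.$$

Thus $\Theta\in\mathcal D_\kappa$. The actual precision matrix is within $p^2\beta$ of $\Theta$ in Frobenius norm. By (P2), the method returns the graph of $\Theta$ with conditional probability at least $P_*-p^{-5}$.

The isolated vertices of this graph are exactly the $l$ with $v_l=0$, and there are more than $2k$ of them. Hence

$$s_{\min}(Z_U)\le\|Z_Uu_*\|/\sqrt k\le3\beta\log p\le p^{-3},$$

and the answer is "structured".

The advantage is therefore at least $ck^{-1/2}(P_*-p^{-5})-p^{-k/2}$. By H it is negligible, so $P_*\to0$. □

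# References

[1] Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *Proceedings of ITCS 2020*.

[2] Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *Proceedings of COLT 2020*.

[3] Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *Proceedings of STOC 2021*.

[4] Dempster, A. P. (1972). Covariance selection. *Biometrics*, **28**, 157–175.

[5] Gamarnik, D. and Zadik, I. (2018). High dimensional linear regression using lattice basis reduction. *Advances in Neural Information Processing Systems*, **31**.

[6] Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. *Proceedings of TCC 2024*.

[7] Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, **6**, 695–709.

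[8] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *Proceedings of COLT 2024*.

[9] Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[10] Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

[11] Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Proceedings of COLT 2020*.

[12] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

[13] Nishii, R., Bai, Z. D. and Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Mathematical Journal*, **18**, 451–462.

[14] Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, **62**, 1707–1739.

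[15] Szarek, S. J. (1991). Condition numbers of random matrices. *Journal of Complexity*, **7**, 131–149.

[16] Wasserman, L., Kolar, M. and Rinaldo, A. (2013). Estimating undirected graphs under weak assumptions. arXiv:1309.6933.

[17] Yamada, T., Sakurai, T. and Fujikoshi, Y. A fast and consistent variable selection method for conditional independence under large-dimensional Gaussian case. Manuscript.

[18] Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *Proceedings of COLT 2022*.

[19] Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, **2**, 527–550.
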